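# Consensus ALADIN with Scheduled Hessian Updates: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global theory of Consensus ALADIN by Du and Wang keeps the Hessian approximations constant, while a footnote to their algorithm refreshes them at iterations $K,K^2,K^3,\dots$. This paper determines when the two are compatible. If each agent's matrix may vary by a factor $\kappa$, convergence on strictly convex problems with a Slater point is guaranteed if and only if $K\ge\sqrt\kappa$. More generally, let $\Gamma_k$ be the product of the factors by which the matrices change up to iteration $k$. Provided the changes do not come in bursts, the usual variable-metric hypothesis $\sup_k\Gamma_k<\infty$ can be weakened to $\sum_k\Gamma_k^{-1/2}=\infty$, and a two-agent example shows that this is sharp. For smooth strongly convex problems and $K$ above the condition number, the footnote's $O(\log k)$ BFGS updates give global and superlinear convergence with full steps. The sufficient condition extends to Consensus ADMM.

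## I. Introduction

In distributed consensus optimization, $N$ agents with closed proper convex objectives $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ solve
$$
\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad x_i=z\ \ |\,\lambda_i. \tag{1}
$$
Du and Wang [1] adapted ALADIN [2] to this problem. In their Consensus ALADIN, a master coordinates the agents through a quadratic program (QP) built from Hessian approximations $B_i\succ0$.

The global analysis in [1], [3] assumes that the $B_i$ are constant. Du, Wu, Johansson and Rikos [4] admit updates for smooth strongly convex problems, but their descent test accepts only finitely many. A different option appears in a footnote to [1, Algorithm 2]: update forever, but only when the iteration index is a power of $K$. Houska and Shi [5] used this schedule with $K=3$ to save factorizations, and observed that the residual jumps after an update. It is also used as a heuristic in [6]. We know of no analysis of it, so we ask:

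*Which update schedules preserve global convergence of Consensus ALADIN, and can such a schedule still give superlinear convergence?*

**Contribution:** Theorem 1 gives global convergence under infinitely many, non-summable and otherwise arbitrary changes of the $B_i$, allowing nonsmooth and constrained agents. Theorem 3 shows that its condition is exact for two families of update rules. In particular, the footnote's schedule is safe exactly when $K\ge\sqrt\kappa$, and changes by a factor $1+c/k$ at every iteration are safe exactly when $c\le2$. Theorem 2 shows that scheduled BFGS updates converge globally and $Nn$-step superlinearly, without a line search or objective values.

**Organization:** Section II reviews the method and related work. Section III defines the update rules, and Section IV proves convergence. Section V gives the divergent example, and Section VI concludes. The appendix treats Consensus ADMM.

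**Notations:** We stack local variables and subgradients as $u=(x,g)$. For $B=\operatorname{diag}(B_1,\dots,B_N)$, put
$$
\|u\|_B^2=\sum_i\big(x_i^\top B_ix_i+g_i^\top B_i^{-1}g_i\big),\qquad q(u)=\sum_i x_i^\top g_i .
$$
We write $\|\cdot\|_k$ for $\|\cdot\|_{B^k}$ and $\|\cdot\|$ for the Euclidean norm. Let
$$
\mathcal G=\{u: g_i\in\partial f_i(x_i)\ \forall i\},\qquad \mathcal V=\Big\{u: x_1=\dots=x_N,\ \sum_i g_i=0\Big\}.
$$
Then $\mathcal S=\mathcal G\cap\mathcal V$ is the set of KKT points of (1), with $\lambda=-g$.

## II. Background and Motivation

### A. Preliminaries of Consensus ALADIN

As in the global analyses [1, Section IV-A] and [4], the matrix $B_i$ is both the QP Hessian and the proximal weight.

**Algorithm 1 (Consensus ALADIN with varying matrices).**

**Initialization:** any $u^0\in\mathcal G$, for example the output of one local solve.

**Repeat** for $k=0,1,\dots$:

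1. Choose matrices $B_i^k\succ0$.
2. Solve the consensus QP:
$$
z^{k+1}=\Big(\sum_iB_i^k\Big)^{-1}\sum_i(B_i^kx_i^k-g_i^k),\qquad \lambda_i^{k+1}=B_i^k(x_i^k-z^{k+1})-g_i^k .
$$
3. Solve the local problems and recover the subgradients:
$$
\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\ f_i(x_i)+(\lambda_i^{k+1})^\top x_i+\tfrac12(x_i-z^{k+1})^\top B_i^k(x_i-z^{k+1}),\\
g_i^{k+1}&=B_i^k(z^{k+1}-x_i^{k+1})-\lambda_i^{k+1}.
\end{aligned}
$$

Every $u^k$ lies in $\mathcal G$. Moreover, $\sum_i\lambda_i^{k+1}=0$ and
$$
B_i^kx_i^k-g_i^k=B_i^kz^{k+1}+\lambda_i^{k+1},\qquad B_i^kx_i^{k+1}+g_i^{k+1}=B_i^kz^{k+1}-\lambda_i^{k+1}. \tag{2}
$$
For constant matrices this is Peaceman–Rachford splitting [7] in the metric $B$.

### B. Limitations of Existing Theory

Each change of $B$ can increase the energy function of [1]. There are two standard ways to control this.

The first assumes that the relative changes are summable. See [8] for ADMM, [9, Theorem 3.1] for Douglas–Rachford splitting, and [10] for the general framework. This excludes infinitely many updates of fixed size, however far apart they are.

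The second is the dwell-time argument from switched systems [11], which offsets each increase by a linear contraction. It has recently been applied to ADMM for quadratic programs [12, Theorem 4.4]. Strictly convex problems need not have a contraction factor. We use instead that, far from the solution, the distance to a suitable reference point falls by a fixed *additive* amount per iteration. Unlike the summability results, this argument relies on finite dimension and a constraint qualification.

Superlinear convergence of related methods is known locally from accurate initial matrices [13], with a line search [14], or with Hessian-vector products and adaptive steps [15]. Skipped BFGS updates were studied for centralized quadratic problems in [16].

## III. Consensus ALADIN with Scheduled Updates

### A. From Summable Changes to Accumulated Distortion

Suppose that, for some $0<\underline b\le\overline b$ and $\gamma_k\ge1$,
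$$
\underline bI\preceq B_i^k\preceq\overline bI,\qquad \gamma_k^{-1}B_i^{k-1}\preceq B_i^k\preceq\gamma_kB_i^{k-1}. \tag{3}
$$
The matrices may otherwise depend on the iterates in any way. The norms $\|\cdot\|_k$ are then uniformly equivalent, and $\|u\|_k^2\le\gamma_k\|u\|_{k-1}^2$.

Put $\Gamma_0=1$ and $\Gamma_k=\gamma_1\cdots\gamma_k$. We use two conditions:

- **(C1)** $\sum_k\Gamma_k^{-1/2}=\infty$.
- **(C2)** There is $G\ge1$ such that, for every $m$, $\Gamma_{k+m}\le G\,\Gamma_k$ for all sufficiently large $k$.

Condition (C1) lets $\Gamma_k$ grow like $k^2$, and (C2) excludes bursts of changes. Summable changes satisfy both.

### B. Update Rules

**1) Sparse rule.** The matrices change only at prescribed times $1\le k_1<k_2<\cdots$, with gaps $\tau_j=k_{j+1}-k_j$. They satisfy $\bar B_i\preceq B_i^k\preceq\kappa\bar B_i$ for fixed $\bar B_i\succ0$. We take $\gamma_{k_j}=\kappa$ and $\gamma_k=1$ otherwise. Then (C2) holds if $\tau_j\to\infty$, and (C1) reads
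$$
\sum_j\tau_j\,\kappa^{-j/2}=\infty. \tag{4}
$$

**2) Gradual rule.** The matrices satisfy (3) for a prescribed nonincreasing sequence $\gamma_k$. Here (C1) forces $\gamma_k\to1$, so it implies (C2).

**3) Scheduled BFGS.** Start from $B_i^0=\rho I$. At the times $k=k_j$, and only then, apply the damped update of [1] to $B=B_i^{k-1}$, with $s=x_i^k-x_i^{k-1}$ and $y=g_i^k-g_i^{k-1}$:
$$
B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{\bar y\bar y^\top}{s^\top\bar y},\qquad \bar y=(1-\theta)y+\theta Bs. \tag{5}
$$
Here $\theta=(0.2\,s^\top Bs-s^\top y)/(s^\top Bs-s^\top y)$ if $s^\top y\le0.2\,s^\top Bs$, and $\theta=0$ otherwise. If $s=0$, set $B^+=B$. As in [1], each agent uploads only $x_i^k$.

## IV. Convergence Analysis

Section IV-A treats arbitrary matrices, and Section IV-B treats scheduled BFGS.

### A. Global Convergence Analysis

**Assumption 1.** Each $f_i$ is closed, proper and strictly convex. Problem (1) has a minimizer $z^*$, and there is a point $\hat z\in\bigcap_i\operatorname{int}\operatorname{dom}f_i$.

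The subdifferential sum rule [17, Theorem 23.8] then gives $\mathcal S\ne\emptyset$.

The first lemma is the energy calculation of [1]. We need it for reference points that are not solutions.

**Lemma 1.** For every $\hat u\in\mathcal V$,
$$
\|u^{k+1}-\hat u\|_k^2=\|u^k-\hat u\|_k^2-2q(u^k-\hat u)-2q(u^{k+1}-\hat u). \tag{6}
$$

**Proof:** Let $\hat u$ have components $(\hat x,\hat g_i)$, and put $w_i=\lambda_i^{k+1}+\hat g_i$. By (2),
$$
\begin{aligned}
B_i^k(x_i^k-\hat x)-(g_i^k-\hat g_i)&=B_i^k(z^{k+1}-\hat x)+w_i,\\
B_i^k(x_i^{k+1}-\hat x)+(g_i^{k+1}-\hat g_i)&=B_i^k(z^{k+1}-\hat x)-w_i .
\end{aligned}
$$
Take squared $(B_i^k)^{-1}$-norms and sum over $i$. The two right sides give the same value because $\sum_iw_i=0$. Expanding the left sides gives (6). ∎

**Lemma 2.** Let (C1) and (C2) hold. Suppose that $R_k\ge0$ and, for some $\delta,r>0$,
$$
R_{k+1}\le\sqrt{\gamma_{k+1}}\,\max\{R_k-\delta,\ r\}. \tag{7}
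$$
Then $(R_k)$ is bounded.

**Proof:** Put $P_k=R_k/\sqrt{\Gamma_k}$, so that
$$
P_{k+1}\le\max\{P_k-\delta\Gamma_k^{-1/2},\ r\Gamma_k^{-1/2}\}.
$$
If the first entry were the larger one for all large $k$, (C1) would give $P_k\to-\infty$. Since $\gamma_k\le G$ eventually, it follows that $R_k\le r\sqrt G$ for infinitely many $k$.

As $\Gamma_k$ is nondecreasing, induction gives, for $l>k$,
$$
P_l\le\max\Big\{P_k-\delta\sum_{j=k}^{l-1}\Gamma_j^{-1/2},\ r\Gamma_k^{-1/2}\Big\}. \tag{8}
$$
Fix an integer $m\ge rG/\delta$. Take $k$ with $R_k\le r\sqrt G$, so large that (C2) applies for this $m$ from $k$ onward. By (8), $R_l\le rG$ for $k\le l\le k+m$.

For $l=k+m$, the first entry in (8) is at most $\Gamma_k^{-1/2}(r\sqrt G-m\delta/\sqrt G)\le0$. Hence $R_{k+m}\le r\sqrt G$, and the argument repeats from $k+m$. ∎

**Theorem 1.** Let Assumption 1, (3), (C1) and (C2) hold. From every initial point, Algorithm 1 has the following properties.

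(a) All iterates are bounded. For every $\varepsilon>0$, the indices $k$ with $\max_i\|x_i^k-z^*\|\ge\varepsilon$ have density zero.

(b) If at least one $f_i$ is differentiable at $z^*$, then $z^k\to z^*$, all $x_i^k\to z^*$, and the distance from $\lambda^k$ to the dual solution set tends to zero.

**Proof:** Fix $u^*\in\mathcal S$ and define
$$
\varphi_i(x)=f_i(x)-f_i(z^*)-(g_i^*)^\top(x-z^*).
$$
This function is closed, convex and positive away from $z^*$. It is therefore at least some $c_\varepsilon>0$ on the sphere $\|x-z^*\|=\varepsilon$. By convexity,
$$
\varphi_i(x)\ge c_\varepsilon\|x-z^*\|/\varepsilon\qquad\text{whenever }\|x-z^*\|\ge\varepsilon. \tag{9}
$$

*Step 1: boundedness.* Let $\hat u\in\mathcal V$ have components $(\hat z,g_i^*)$. For $u\in\mathcal G$, Fenchel's equality gives
$$
(x_i-\hat z)^\top(g_i-g_i^*)=\big[f_i(x_i)-(g_i^*)^\top x_i\big]+\big[f_i^*(g_i)-\hat z^\top g_i\big]+\hat z^\top g_i^*,
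$$
where $f_i^*$ is the convex conjugate. By (9), the first bracket grows at least linearly in $\|x_i\|$. For the second, $f_i$ is at most some $C_0$ on a ball of radius $a>0$ about $\hat z$. That bracket is therefore at least $a\|g_i\|-C_0$. Hence there are $\delta,C>0$ with
$$
q(u-\hat u)\ge2\delta\|u-\hat u\|_k-C\qquad\text{for all }u\in\mathcal G\text{ and all }k.
$$

Put $R_k=\|u^k-\hat u\|_k$. By (6),
$$
\|u^{k+1}-\hat u\|_k^2\le R_k^2-4\delta R_k+4C.
$$
If $R_k\ge r_0:=\delta+2C/\delta$, the right side is at most $(R_k-\delta)^2$. Otherwise it is at most $r^2:=r_0^2+4C$. Changing the norm gives (7), so $u^k$ is bounded by Lemma 2. The QP formulas then bound $z^k$ and $\lambda^k$.

*Step 2: dissipation on windows.* The subgradient inequality gives
$$
D_k:=q(u^k-u^*)\ge\sum_i\varphi_i(x_i^k)\ge0.
$$
By (6),
$$
\frac{\|u^{k+1}-u^*\|_{k+1}^2}{\Gamma_{k+1}}\le\frac{\|u^k-u^*\|_k^2-2D_k}{\Gamma_k}. \tag{10}
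$$
Sum (10) and use (C2) and Step 1. This gives a constant $C_1$, *independent of $m$*, such that for each $m$ and all large $k$,
$$
\sum_{l=k}^{k+m}D_l\le C_1 .
$$
Call $l$ *$\varepsilon$-good* if $\max_i\|x_i^l-z^*\|<\varepsilon$. By (9), all but $C_1/c_\varepsilon$ indices in each late window $[k,k+m]$ are $\varepsilon$-good. Since $m$ is arbitrary, (a) follows.

*Step 3: convergence.* Suppose $f_1$ is differentiable at $z^*$. We claim that for every $\eta>0$ there is $\varepsilon>0$ such that $\operatorname{dist}(u^l,\mathcal S)\le\eta$ whenever $l$ and $l+1$ are both $\varepsilon$-good.

To prove this, consider any sequence of indices $l$ along which all $x_i^l$ and $x_i^{l+1}$ tend to $z^*$. The subgradients are bounded and $\mathcal G$ is closed, so $g_1^l$ and $g_1^{l+1}$ tend to $\nabla f_1(z^*)$. Adding the two equations in (2) gives
$$
2B_1^lz^{l+1}=B_1^l(x_1^l+x_1^{l+1})+g_1^{l+1}-g_1^l .
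$$
Thus $z^{l+1}\to z^*$, and so $\sum_ig_i^l=\sum_iB_i^l(x_i^l-z^{l+1})\to0$. Every cluster point of these $u^l$ lies in $\mathcal S$, which proves the claim.

Now take $m>2C_1/c_\varepsilon+2$. Each late window $[k,k+m]$ contains consecutive $\varepsilon$-good indices $l,l+1$. Inequality (10) holds for every point of $\mathcal S$. Apply it from $l$ to $k+m$ with the point nearest to $u^l$. This gives $\operatorname{dist}(u^{k+m},\mathcal S)\le C_2\eta$, where $C_2$ depends only on $G,\underline b,\overline b$.

Hence $\operatorname{dist}(u^k,\mathcal S)\to0$. In particular, $x_i^k\to z^*$ and $\sum_ig_i^k\to0$. The QP formulas give $z^k\to z^*$ and $\lambda^{k+1}+g^k\to0$, proving (b). ∎

**Remark 1.** The extra hypothesis in (b) cannot be dropped, even for constant matrices. For $N=n=1$, $f_1(x)=|x|+x^2$, $B=1$ and $u^0=(0,\frac12)$, the algorithm gives $z^k=(-1)^k/2$.

### B. Superlinear Convergence Analysis

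**Assumption 2.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ for some $\mu>0$. Its Hessian is Lipschitz near $z^*$.

We use the trace–determinant function of Byrd and Nocedal [18]. For $A,B\succ0$ and $s^\top v>0$, let
$$
\psi_A(B)=\operatorname{tr}(A^{-1}B)-\log\det(A^{-1}B)-n,\qquad
\omega_A(s,v)=\frac{v^\top A^{-1}v}{s^\top v}-1-\log\frac{s^\top v}{s^\top As}.
$$
The function $\psi_A$ is nonnegative, and its sublevel sets are compact sets of positive definite matrices. With $p=s^\top v/s^\top As$,
$$
\omega_A(s,v)=\Big(\frac{v^\top A^{-1}v}{s^\top v}-p\Big)+(p-1-\log p).
$$
Both terms are nonnegative, the first by Cauchy–Schwarz. If $\omega_A(s,v)\to0$, then $p\to1$ and $v^\top A^{-1}v/s^\top As\to1$. Expanding $(v-As)^\top A^{-1}(v-As)$ shows that
$$
\omega_A(s,v)\to0\quad\Longrightarrow\quad\|v-As\|=o(\|s\|). \tag{11}
$$

**Lemma 3.** If $s^\top y>0$, the update (5) satisfies
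$$
\psi_A(B^+)\le\psi_A(B)+\omega_A(s,y)-0.8\,\omega_A(s,Bs). \tag{12}
$$

**Proof:** Take traces in (5) and use $\det B^+=\det B\cdot s^\top\bar y/s^\top Bs$. This gives
$$
\psi_A(B^+)-\psi_A(B)=\omega_A(s,\bar y)-\omega_A(s,Bs).
$$
Since $\omega_A(s,\cdot)$ is convex, the right side is at most $(1-\theta)[\omega_A(s,y)-\omega_A(s,Bs)]$. Finally, $s^\top y>0$ implies $0\le\theta\le0.2$. ∎

**Theorem 2.** Let Assumption 2 hold, and run Algorithm 1 with scheduled BFGS and any $\rho>0$. Suppose that either

(a) $k_j=K^j$ for an integer $K>L/\mu$; or

(b) $\tau_j\to\infty$, and the matrix produced at time $k_j$ is reset to $\rho I$ if it has an eigenvalue outside $[\rho/\sqrt{\tau_j},\,\rho\sqrt{\tau_j}]$.

Then the iterates converge to the primal-dual solution from every initial point. Unless it vanishes after finitely many steps, the error $e^k=(x_i^k-z^*)_{i=1}^N$ satisfies
$$
\lim_{k\to\infty}\frac{\|e^{k+Nn}\|}{\|e^k\|}=0. \tag{13}
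$$

Case (a) uses no eigenvalue safeguard, and case (b) uses no problem constants.

**Proof:** *Step 1: errors at the update times.* We first find $\Lambda_j\ge1$ with $\Lambda_j^{-1}I\preceq B_i^{k_j}\preceq\Lambda_jI$. In case (b), take $\Lambda_j=\max\{\rho,\rho^{-1}\}\sqrt{\tau_j}$.

In case (a), the inequalities $\|y\|^2\le Ls^\top y$ and $s^\top y\ge\mu\|s\|^2$ give $\omega_{LI}(s,y)\le\log(L/\mu)$. By (12), each eigenvalue $\beta$ of $B_i^{k_j}/L$ satisfies
$$
\beta-1-\log\beta\le\psi_{LI}(\rho I)+j\log(L/\mu).
$$
We may therefore take $\Lambda_j=C((L/\mu)^j+j)$.

Let $u^*$ be the unique KKT point and $c=\min\{\mu,1/L\}$. Then $2q(u-u^*)\ge c\|u-u^*\|^2$ on $\mathcal G$. By (6),
$$
\|u^{k_j+t}-u^*\|\le\Lambda_j\exp\Big(-\frac{ct}{2\Lambda_j}\Big)\|u^{k_j}-u^*\|,\qquad0\le t\le\tau_j. \tag{14}
$$
In both cases, the factor in (14) tends to zero for $t=\tau_j-1$ and $t=\tau_j$. Hence the numbers
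$$
\varepsilon_j=\max\{\|u^{k_j-1}-u^*\|,\ \|u^{k_j}-u^*\|\}
$$
are summable.

*Step 2: the matrices.* Put $H_i=\nabla^2f_i(z^*)$. At the $j$-th update of agent $i$, we have $\|y-H_is\|=O(\varepsilon_j\|s\|)$, so $\omega_{H_i}(s,y)=O(\varepsilon_j)$. Updates with $s=0$ can be ignored.

Every matrix produced by (5) arises from $\rho I$ through consecutive updates. By (12), all these matrices lie in one sublevel set of $\psi_{H_i}$. Hence resets eventually stop. Also, (14) now holds with a constant $\Lambda_j$, so $u^k\to u^*$. The QP formulas give convergence of $z^k$ and $\lambda^k$.

Summing (12) after the last reset shows that $\omega_{H_i}(s,Bs)\to0$. Call $k$ *terminal* if $k+1$ is an update time, and put $H=\operatorname{diag}(H_i)$. By (11),
$$
(B^k-H)(e^{k+1}-e^k)=o(\|e^{k+1}-e^k\|)\qquad\text{along terminal }k. \tag{15}
$$

*Step 3: terminal steps are fast.* Let $E$ be the stack of $N$ identity matrices, and define
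$$
J(B)=2BE(E^\top BE)^{-1}E^\top-I,\qquad M(B)=(B+H)^{-1}J(B)(B-H).
$$
Write $g^k-g^*=H^ke^k$ with averaged Hessians $H^k\to H$. By (2),
$$
e^{k+1}=M_ke^k,\qquad M_k=(B^k+H^{k+1})^{-1}J(B^k)(B^k-H^k).
$$
The $M_k$ are bounded, and $M_k-M(B^k)\to0$. If some $e^k=0$, all later errors vanish, so assume this never happens.

The matrix $I-M(B)$ is invertible. Indeed, $M(B)e=e$ implies $e=Ez$, where $z=(E^\top BE)^{-1}E^\top(B-H)e$. Then $\sum_iH_iz=0$, so $z=0$. By compactness, the inverses of $I-M(B^k)$ are uniformly bounded.

For terminal $k$, write $M=M(B^k)$. Since $M$ has the right factor $B^k-H$, (15) gives $M(M-I)e^k=o(\|e^k\|)$. Multiplying by $(M-I)^{-1}$ yields
$$
\|e^{k+1}\|=o(\|e^k\|)\qquad\text{along terminal }k. \tag{16}
$$

*Step 4: slow progress would persist until a terminal step.* Put $d=Nn$, and suppose that $\|e^{k+d}\|\ge c_0\|e^k\|$ along a subsequence, with $c_0>0$. By (16) and boundedness of the $M_l$, eventually none of $k,\dots,k+d-1$ is terminal.

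Pass to a further subsequence with $B^k\to B^\infty$ and $e^k/\|e^k\|\to v$, and put $M=M(B^\infty)$. Let $\bar k$ be the first terminal index after $k$. Then $M_l\to M$ uniformly for $k\le l\le\bar k$, and $M^dv\ne0$.

Decompose $\mathbb R^d=V_0\oplus V_1$, where $V_0=\ker M^d$ and $V_1=\operatorname{range}M^d$. Write $w=w_0+w_1$ accordingly. Then $v_1\ne0$, and $M$ is invertible on $V_1$. Choose $\nu>0$ with $\|Mw_1\|\ge3\nu\|w_1\|$ on $V_1$, and define the norms
$$
|w_0|_0=\alpha\sum_{t=0}^{d-1}\nu^{-t}\|M^tw_0\|,\qquad |w|=\max\{|w_0|_0,\|w_1\|\}.
$$
Then $|Mw_0|_0\le\nu|w_0|_0$. Choose $\alpha>0$ so small that $|v_0|_0<\|v_1\|$.

For large $k$ in the subsequence, $e^k$ lies in the cone $\mathcal C=\{w:|w_0|_0\le\|w_1\|\}$. Also, $M_l-M$ has $|\cdot|$-operator norm at most $\nu$ for $k\le l\le\bar k$. For such $l$ and $w\in\mathcal C$,
$$
\|(M_lw)_1\|\ge2\nu|w|\ge|(M_lw)_0|_0 .
$$
Thus $e^l$ stays in $\mathcal C$, and $|e^{\bar k+1}|\ge2\nu|e^{\bar k}|$. This contradicts (16) and proves (13). ∎

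**Remark 2.** Algorithm 2 of [1], as printed, uses the proximal weight $\rho I$ in place of $B_i$. For strongly convex quadratic $f_i$, (13) also holds for that version, from any initial point and for *every* infinite schedule, without resets.

In that case $\omega_{H_i}(s,y)=0$, so (12) gives compactness of the matrices and (15) directly. The error obeys $e^{k+1}=M(B^k)e^k$ exactly, now with
$$
M(B)=(H+\rho I)^{-1}\big[(B+\rho I)E(E^\top BE)^{-1}E^\top-I\big](B-H).
$$
Again $M(B)e=e$ forces $e=Ez$ and $z=0$, so Steps 3 and 4 apply unchanged.

## V. Divergent Example

Call an update rule *safe* if the conclusions of Theorem 1 hold for every problem satisfying Assumption 1, every initial point, and every matrix sequence that the rule permits. Sharpness follows from one problem with $N=2$ and $n=1$:
$$
f_1(x)=\sqrt{1+x^2},\qquad f_2(x)=\begin{cases}-\sqrt{1-x^2},&|x|\le1,\\+\infty,&|x|>1.\end{cases} \tag{17}
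$$
It satisfies Assumption 1 with $z^*=\hat z=0$, and both objectives are smooth near $z^*$. Far from the solution, the iteration is a rotation up to a bounded error. Well-timed updates amplify this rotation, as in parametric resonance.

**Theorem 3.**

(a) A sparse rule with $\sum_j1/\tau_j<\infty$ is safe if and only if (4) holds. In particular, the schedule $k_j=K^j$ with an integer $K\ge2$ is safe if and only if $K\ge\sqrt\kappa$.

(b) A gradual rule is safe if and only if (C1) holds. In particular, $\gamma_k=1+c/k$ with $c\ge0$ is safe if and only if $c\le2$.

In each unsafe case, some permitted run on (17) has $|x_1^k|+|x_1^{k+1}|\to\infty$.

**Proof:** Sufficiency follows from Theorem 1 and Section III-B. The special cases use $\tau_j=(K-1)K^j$ and $\Gamma_k\asymp k^c$, respectively. For necessity, assume
$$
\Sigma:=\sum_k\Gamma_k^{-1/2}<\infty.
$$

*Step 1: reduction to a linear system.* Write $b_i^k$ for the scalar matrices, and put
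$$
\xi^k=\Big(\sqrt{b_1^k}\,x_1^k,\ \ g_2^k/\sqrt{b_2^k}\Big)^\top.
$$
Every $\xi^0\in\mathbb R^2$ is attainable, because $f_2'$ maps $(-1,1)$ onto $\mathbb R$. The other two variables satisfy $|g_1^k|\le1$ and $|x_2^k|\le1$. With $b_i=b_i^k$, (2) therefore gives
$$
z^{k+1}=\frac{b_1x_1^k-g_2^k}{b_1+b_2}+O(1),\quad x_1^{k+1}=2z^{k+1}-x_1^k+O(1),\quad g_2^{k+1}=2b_2z^{k+1}+g_2^k+O(1).
$$
It follows that
$$
\xi^{k+1}=W_{k+1}(Q_k\xi^k+p^k),\qquad\|p^k\|\le C, \tag{18}
$$
where $C$ depends only on $\underline b$ and $\overline b$, and
$$
Q_k=\frac1{b_1+b_2}\begin{pmatrix}b_1-b_2&-2\sqrt{b_1b_2}\\2\sqrt{b_1b_2}&b_1-b_2\end{pmatrix},\qquad
W_{k+1}=\operatorname{diag}\left(\sqrt{\frac{b_1^{k+1}}{b_1^k}},\ \sqrt{\frac{b_2^k}{b_2^{k+1}}}\right).
$$
The matrix $Q_k$ is the rotation through $2\arctan\sqrt{b_2/b_1}$, and $\|W_k\|\le\sqrt{\gamma_k}$.

Let $\Phi_k=W_kQ_{k-1}\cdots W_1Q_0$. By (18),
$$
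\|\xi^k-\Phi_k\xi^0\|\le C\sum_{l<k}\sqrt{\Gamma_k/\Gamma_l}\le C\Sigma\sqrt{\Gamma_k}.
$$
It now suffices to find permitted matrices, a vector $v$ and $c_0>0$ with
$$
\|\Phi_kv\|\ge c_0\sqrt{\Gamma_k}\qquad\text{for all }k. \tag{19}
$$
Indeed, the choice $\xi^0=(1+C\Sigma)v/c_0$ then gives $\|\xi^k\|\ge\sqrt{\Gamma_k}\to\infty$. The first row of (18) bounds $\|\xi^k\|$ by a constant times $1+|x_1^k|+|x_1^{k+1}|$, which gives the stated divergence.

*Step 2: the sparse rule.* Here $\kappa>1$, since $\Sigma<\infty$. For large $j$, choose
$$
\phi_j\in\Big(\frac\pi2-\frac\pi{\tau_j},\ \frac\pi2\Big]\qquad\text{with}\qquad\tau_j\phi_j\in\frac\pi2+\pi\mathbb Z.
$$
Put $t_j=\tan^2(\phi_j/2)\le1$. Then $1-t_j=O(1/\tau_j)$. Hence there is an even $j_0$ such that $t_j\ge1/\kappa$ for $j\ge j_0$ and $\prod_{j\ge j_0}t_j>0$.

Before time $k_{j_0}$, use $b_1=b_2=1$. For $j\ge j_0$ and $k_j\le k<k_{j+1}$, use
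$$
(b_1^k,b_2^k)=\begin{cases}(\kappa,\ \kappa t_j),&j\text{ even},\\(1/t_j,\ 1),&j\text{ odd}.\end{cases}
$$
All values lie in $[1,\kappa]$, so the rule permits them. Since $b_2^k/b_1^k=t_j$, the $\tau_j$ rotations in this interval together exchange the two coordinate axes.

Choose $v$ with $\Phi_{k_{j_0}}v=(1,0)^\top$. For even $j$, the vector ends the interval on the second axis, and the next update lowers $b_2$ from $\kappa t_j$ to $1$. For odd $j$, it ends on the first axis, and the next update raises $b_1$ from $1/t_j$ to $\kappa$. Either update multiplies its squared length by $\kappa t_j$. Thus, for $k_j\le k<k_{j+1}$,
$$
\|\Phi_kv\|^2=\prod_{l=j_0}^{j-1}\kappa t_l\ \ge\ \Big(\kappa^{-j_0}\prod_{l\ge j_0}t_l\Big)\Gamma_k .
$$
The finitely many earlier vectors $\Phi_kv$ are nonzero, so (19) holds.

*Step 3: the gradual rule.* Take $b_1^k=b_2^k=b^k$ with $b^0=1$. Set $b^k=\gamma_kb^{k-1}$ for odd $k$ and $b^k=b^{k-1}/\gamma_k$ for even $k$. Since $\gamma_k$ is nonincreasing, $1\le b^k\le\gamma_1$.

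Each $Q_k$ is now a quarter turn. Start from $v=(0,1)^\top$. The vector lies on the first axis whenever $b$ is raised, and on the second whenever $b$ is lowered. Hence $\|\Phi_kv\|=\sqrt{\Gamma_k}$, which gives (19). ∎

For example, Algorithm 1 with $K=3$ tolerates arbitrary updates within a ratio $\kappa=9$, and within no larger ratio.

## VI. Conclusion

Consensus ALADIN can update its Hessian approximations forever and remain globally convergent. For the sparse and gradual rules of Theorem 3, the exact requirement is $\sum_k\Gamma_k^{-1/2}=\infty$, which is $K\ge\sqrt\kappa$ for updates at powers of $K$. On smooth strongly convex problems, logarithmically many BFGS updates already give superlinear convergence.

The divergent runs use adversarial matrices, so they do not decide whether BFGS itself needs $K>L/\mu$. We also give no explicit rate in (13).

## Appendix: Comparison with Consensus ADMM

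Consensus ADMM with penalty matrices $B_i^k$ solves the local problems of Algorithm 1 at $(z^k,\lambda^k)$, where $\sum_i\lambda_i^k=0$. It then sets
$$
z^{k+1}=\Big(\sum_iB_i^k\Big)^{-1}\sum_iB_i^kx_i^{k+1},\qquad\lambda_i^{k+1}=\lambda_i^k+B_i^k(x_i^{k+1}-z^{k+1}).
$$
The same schedules are sufficient for this method, and strict convexity is not needed. We do not claim that they are necessary.

**Theorem 4.** Let the $f_i$ be closed, proper and convex, and let $\mathcal S$ be nonempty and bounded. Under (3), (C1) and (C2), the ADMM iterates $v^k=(Ez^k,-\lambda^k)$ satisfy $\operatorname{dist}(v^k,\mathcal S)\to0$.

**Proof:** For fixed $B$, let $A_B:\mathcal V\to\mathcal V$ be the local solve of Algorithm 1 followed by its QP. If inputs $v,v'$ give local solutions $u,u'\in\mathcal G$, the calculation in Lemma 1 gives
$$
\|A_Bv-A_Bv'\|_B^2=\|v-v'\|_B^2-4q(u-u')\le\|v-v'\|_B^2 .
$$
By (2), the fixed points of $A_B$ are exactly the points of $\mathcal S$. Substitution shows that the ADMM map is $T_B=(I+A_B)/2$. It is nonexpansive in $\|\cdot\|_B$ and jointly continuous in $(B,v)$. For $v^*\in\mathcal S$, the parallelogram law gives
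$$
\|T_Bv-v^*\|_B^2\le\|v-v^*\|_B^2-\|T_Bv-v\|_B^2. \tag{20}
$$

Fix $v^*$, and choose $r$ so large that the sphere $\{v\in\mathcal V:\|v-v^*\|_B=r\}$ misses $\mathcal S$ whenever $\underline bI\preceq B\preceq\overline bI$. By (20) and compactness, there is $\delta>0$ with $\|T_Bv-v^*\|_B\le r-\delta$ on all these spheres.

If $v$ lies outside the sphere, let $v'$ be the point where the segment $[v^*,v]$ meets it. Then
$$
\|T_Bv-v^*\|_B\le\|v-v'\|_B+r-\delta=\|v-v^*\|_B-\delta .
$$
Inside the sphere, $\|T_Bv-v^*\|_B\le r$. Thus $R_k=\|v^k-v^*\|_k$ satisfies (7), and Lemma 2 shows that $v^k$ is bounded.

As in (10), inequality (20) and (C2) give
$$
\sum_{l=k}^{k+m}\|v^{l+1}-v^l\|_l^2\le C_1
$$
for all large $k$, with $C_1$ independent of $m$. Each late window therefore contains an index $l$ with $\|T_{B^l}v^l-v^l\|_l^2\le C_1/m$. Given $\eta>0$, compactness implies $\operatorname{dist}(v^l,\mathcal S)\le\eta$ once $m$ is large enough.

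Apply (20) from $l$ to $k+m$ with the point of $\mathcal S$ nearest to $v^l$. This gives $\operatorname{dist}(v^{k+m},\mathcal S)\le C_2\eta$, where $C_2$ depends only on $G,\underline b,\overline b$. Since $\eta$ is arbitrary, the theorem follows. ∎
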